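# Multiscale Q-Measure-Learning for Continuous State RL: Minimax Rates Beyond the Smoothness of $Q^*$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax sample complexity of learning a $\gamma$-discounted control system $X_{t+1}=f(X_t,A_t,W_t)$ on $[0,1]^d$ from one exploratory trajectory. Suppose that the action set is finite, the reward and the dynamics have smoothness $s\ge1$, and $f$ is $\Lambda$-Lipschitz. Then estimating $Q^*$ within $\varepsilon$ in sup norm, or finding an $\varepsilon$-optimal policy, takes
$$\varepsilon^{-\max\left\{2+\frac ds,\;\; d,\;\; \frac{d\log\Lambda}{\log(1/\gamma)}\right\}}$$
transitions. In this model $Q^*$ is in general only Hölder continuous, of an order $\alpha\le1$. Whenever $\alpha<s$, the bound is polynomially smaller than the cost $\varepsilon^{-2-d/\alpha}$ of learning an $\alpha$-Hölder function by regression. For Lipschitz MDPs, the complexity changes phase at $\gamma^{d+2}\Lambda^d=1$, strictly beyond the classical threshold $\gamma\Lambda=1$. The rate is attained by a one-pass algorithm that splits the temporal-difference target into frequency bands and smooths each band at its own data-driven bandwidth. It converges almost surely to $Q^*$ and uses $O(\log^2 n)$ amortized operations at step $n$.

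## 1 Introduction

A stochastic control problem with continuous state is usually specified by a mean reward $r$ and a recursion
$$X_{t+1}=f(X_t,A_t,W_t),\qquad W_t\text{ i.i.d.}\tag{1.1}$$
In reinforcement learning (RL), $r$, $f$ and the law of $W_t$ are unknown, and the learner observes a trajectory of a behavior policy. Wang (2026a) introduced Q-Measure-Learning for this model. It places temporal-difference (TD) targets on the visited points and smooths the resulting signed measure with a kernel of bandwidth $\sigma$. The iterates converge almost surely, and under density conditions the limit is within $O(\sigma^\alpha)$ of $Q^*$ when $Q^*$ is $\alpha$-Hölder. This leaves open how many transitions are needed to learn $Q^*$ itself.

There is a natural guess. Balancing the bias $\sigma^\alpha$ against a noise level $(n\sigma^d)^{-1/2}$ gives $\varepsilon^{-2-d/\alpha}$ samples, which is optimal for regression of $\alpha$-Hölder functions (Stone, 1982). Moreover, $\alpha$ can be small even when $r$ and $f$ are infinitely smooth, because maximization over actions creates kinks and expanding dynamics create cusps. If $f$ is $\Lambda$-Lipschitz, the exponent is
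$$\alpha:=\begin{cases}1,&\gamma\Lambda\le1,\\ \log(1/\gamma)/\log\Lambda,&\gamma\Lambda>1.\end{cases}\tag{1.2}$$

We show that this guess is wrong whenever the primitives are smoother than $Q^*$. To see why, split the optimal value function into dyadic bands, $V^*=\sum_j\Delta_jV^*$. Band $j$ varies at scale $2^{-j}$ and has amplitude $2^{-j\alpha}$. Its conditional expectation given the current state is as smooth as the dynamics, and the noise in observing it is no larger than its amplitude. Smoothing this band alone at bandwidth $h$ gives an error of order
$$2^{-j\alpha}\big[(2^jh)^s+(nh^d)^{-1/2}\big].$$
The rough bands need narrow windows but carry little noise, while the noisy bands tolerate wide windows. One bandwidth for the whole target pays for the roughness of the former and the noise of the latter at once. With a separate bandwidth for each band, the sample complexity becomes $\varepsilon^{-2-d/s}+\varepsilon^{-d/\alpha}$.

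For example, take $d=2$, $s=1$, $\gamma=0.9$ and $\Lambda=1.2$. Then $\alpha\approx0.58$ and the guess is about $\varepsilon^{-5.5}$. The true complexity is $\varepsilon^{-4}$ up to a logarithm, as if $Q^*$ were Lipschitz.

The results appear in the following order.

- Section 3 gives *Multiscale Q-Measure-Learning* and an implementation with $O(\log^2n)$ amortized operations per transition. The algorithm selects its bandwidths from the data.
- Section 4 proves a finite-sample and almost sure sup-norm rate of convergence to $Q^*$, with exponent $\min\{s/(2s+d),\alpha/d\}$ (Theorem 1).
- Section 5 proves that no estimator of $Q^*$ and no policy-learning rule has a better exponent, for any $d,s,\gamma,\Lambda$ (Theorem 2). For Lipschitz MDPs with $\gamma^{d+2}\Lambda^d\ne1$, the two bounds agree up to a constant.
- Section 5 also shows that, on Lipschitz MDPs with $\gamma\Lambda>1$, local regression on the unsplit TD target cannot beat the guess, even if it is given exact targets (Proposition 5.1).

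### 1.1 Related work

Kernel-based RL (Ormoneit and Sen, 2002) and Q-Measure-Learning obtain stability from nonexpansive averaging (Gordon, 1995). Wang (2026b) proves $\widetilde O(n^{-1/2})$ convergence to the fixed point of a given averaging architecture, which differs from $Q^*$ by a representation error. For $Q^*$ itself, Shah and Xie (2018) obtained $\widetilde O(\varepsilon^{-d-3})$ samples from one trajectory, and Zhao and Lai (2023) obtained the optimal $\widetilde O(\varepsilon^{-d-2})$. Both assume transitions that are Lipschitz in total variation. This makes $Q^*$ Lipschitz and excludes nonconstant deterministic dynamics.

Rates under stronger smoothness are given by Fan et al. (2020), by Chen and Qi (2022) for policy evaluation, and by Maran et al. (2024) with a generative model. See also Haußmann et al. (2026) on fitted Q-iteration with adaptive data. The first three works assume that the Q-function, or the output of the Bellman optimality operator, is smooth, and they obtain the corresponding regression rate. We assume smoothness only of the reward and the linear transition operator.

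For transitions that are Lipschitz in Wasserstein distance, $Q^*$ is Lipschitz when $\gamma\Lambda<1$ (Hinderer, 2005; Rachelson and Lagoudakis, 2010; Asadi et al., 2018). Hölder continuity beyond this threshold is also known (Maran et al., 2023; Harder and Peitz, 2024). The closest lower bound is that of Maran et al. (2024), who show that the constant in front of $\varepsilon^{-d-2}$ grows exponentially with the horizon in finite-horizon Lipschitz MDPs. To our knowledge, the discounted minimax exponent was unknown both for $\gamma\Lambda>1$ and for smooth systems whose noise may be degenerate. Our exponent resembles the exponent $\max\{2,\log K/\log(1/\gamma)\}$ of open-loop planning with $K$ actions (Bubeck and Munos, 2010), with $\Lambda^d$ in place of $K$.

Several tools come from elsewhere. Estimating the terms of a telescoping sum with different amounts of averaging is the principle of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Our bandwidth rule is the method of Lepski (1990) in the form of Goldenshluger and Nemirovski (1997). One lower bound uses moment matching, as in Lepski et al. (1999).

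## 2 Notations and Assumptions

Let $\mathbb X=[0,1]^d$, let $\mathbb A$ be finite with $|\mathbb A|\ge2$, and put $\mathbb Z=\mathbb X\times\mathbb A$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the sup norm. For $s\ge1$ and $k=\lceil s\rceil-1$, set
$$\|g\|_{C^s}:=\max_{|\mathbf k|\le k}\|\partial^{\mathbf k}g\|+\max_{|\mathbf k|=k}\sup_{x\ne y}\frac{|\partial^{\mathbf k}g(x)-\partial^{\mathbf k}g(y)|}{|x-y|^{s-k}}.$$
In this convention, $s=1$ means Lipschitz.

Let $Z_t=(X_t,A_t)$, and let $\mathcal F_t$ be the history up to and including $Z_t$. Given $\mathcal F_t$, the law of $(R_{t+1},X_{t+1})$ depends only on $Z_t$. The reward $R_{t+1}\in[-1,1]$ has mean $r(Z_t)$, and $X_{t+1}\sim P(\cdot|Z_t)$. Actions are drawn from a behavior policy $\pi_b(\cdot|X_t)$, and $P_b$ denotes the kernel of $(Z_t)$.

Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. With $Pg(z)=\int g\,dP(\cdot|z)$, the function $Q^*$ is the unique bounded solution of
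$$Q^*=r+\gamma PV^*,\qquad V^*=\max_aQ^*(\cdot,a).$$
It satisfies $\|Q^*\|\le H$. The value of a stationary policy $\pi$ is $V^\pi$, and $\pi$ is $\varepsilon$-optimal if $\|V^*-V^\pi\|\le\varepsilon$. If $\pi$ is greedy for a function $q$, then (Singh and Yee, 1994)
$$\|V^*-V^\pi\|\le2H\|q-Q^*\|.\tag{2.1}$$

**Assumption 1** (Smooth primitives). For every $a$ and every $g\in C^s$, we have $\|r(\cdot,a)\|_{C^s}\le L$ and $\|Pg(\cdot,a)\|_{C^s}\le L\|g\|_{C^s}$.

**Assumption 2** (Expansion rate). There is $\Lambda>0$ such that $Pg(\cdot,a)$ is $\Lambda$-Lipschitz for every $a$ and every $1$-Lipschitz $g$.

Assumption 2 says that $P$ is $\Lambda$-Lipschitz in the Wasserstein-1 distance. For $s=1$, the two assumptions define the usual Lipschitz MDPs.

Both conditions on $P$ hold for (1.1), with a suitable $L$, if the maps $f(\cdot,a,w)$ are $\Lambda$-Lipschitz and uniformly bounded in $C^s$. Indeed, the chain rule bounds $\|g\circ f(\cdot,a,w)\|_{C^s}$ by a constant times $\|g\|_{C^s}$, and we may average over $w$. The noise may be degenerate or absent.

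**Assumption 3** (Mixing and coverage). The chain $(Z_t)$ has an invariant law $\mu_b$. For some integer $\tau\ge1$ and some $p>0$,
$$\sup_{z,B}|P_b^\tau(z,B)-\mu_b(B)|\le\tfrac14,\qquad \mu_b\ge p\,(\mathrm{Leb}\times\text{counting measure}).$$

Let $\mathfrak M$ be the class of MDPs, behavior policies and initial laws satisfying Assumptions 1–3. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,|\mathbb A|,s,\gamma,\Lambda,L,\tau,p$ and the polynomial degree $D$ of Section 3.

Put $\omega(t):=\sup_{|x-y|\le t}|V^*(x)-V^*(y)|$. Convexity of $\mathbb X$ gives $\omega(kt)\le\lceil k\rceil\omega(t)$. We recall the known regularity estimate in the form we need.

**Lemma 1.** *For $t\in(0,1]$, $\omega(t)\le Ct^\alpha$ if $\gamma\Lambda\ne1$, and $\omega(t)\le Ct\log(e/t)$ if $\gamma\Lambda=1$.*

*Proof.* The reward is $\sqrt dL$-Lipschitz. By Assumption 2 and induction, the $k$th value iterate started from zero has Lipschitz constant at most $\sqrt dL\sum_{i<k}(\gamma\Lambda)^i$. It is within $H\gamma^k$ of $V^*$. Hence
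$$\omega(t)\le\sqrt dL\,t\sum_{i<k}(\gamma\Lambda)^i+2H\gamma^k.$$
If $\gamma\Lambda<1$, let $k\to\infty$. Otherwise take $k=\lceil\log(1/t)/\log\Lambda\rceil$, for which $\gamma^k\le t^\alpha$ and $t\Lambda^k\le\Lambda$. ∎

### 2.1 Bands of a value function

Fix a $C^\infty$ function $\varphi\ge0$ supported in $[-1,1]$ whose integer translates sum to one. Let $\Gamma_j=\{0,2^{-j},\dots,1\}^d$. For $V:\mathbb X\to\mathbb R$ define
$$S_jV(x):=\sum_{y\in\Gamma_j}V(y)\prod_{i=1}^d\varphi\big(2^j(x_i-y_i)\big),\qquad \Delta_0:=S_0,\qquad\Delta_j:=S_j-S_{j-1}.$$
The number $S_jV(x)$ is an average of values of $V$ near $x$. Therefore
$$\|S_jV\|\le\|V\|,\qquad\|S_jV^*-V^*\|\le C\omega(2^{-j}).\tag{2.2}$$

We measure the amplitude of the bands by the computable seminorms $b_0(V):=\max_{\Gamma_0}|V|$ and
$$b_j(V):=\max\big\{|V(y)-V(y')|:\ y,y'\in\Gamma_j,\ |y-y'|_\infty\le4\cdot2^{-j}\big\},\qquad j\ge1.$$
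They satisfy $b_j(V)\le2\|V\|$, and $b_j(V^*)\le C\omega(2^{-j})$ for $j\ge1$.

**Lemma 2.** *There is a constant $L_1\ge L$ such that, for all $V$, $j$ and $a$,*
$$\|\Delta_jV\|\le b_j(V),\qquad\|P\Delta_jV(\cdot,a)\|_{C^s}\le L_12^{js}b_j(V).$$

*Proof.* The case $j=0$ follows directly from Assumption 1. Let $j\ge1$ and fix $x$. The nodes that contribute to $S_jV$, $S_{j-1}V$ or their derivatives at $x$ lie in $\Gamma_j$, and their mutual $|\cdot|_\infty$-distances are at most $4\cdot2^{-j}$. Two averages over such nodes differ by at most $b_j(V)$, which proves the first bound.

Since $\Delta_j$ annihilates constants, we may subtract from $V$ its value at one of these nodes. Differentiation then gives $|\partial^{\mathbf k}\Delta_jV(x)|\le C2^{j|\mathbf k|}b_j(V)$ for $|\mathbf k|\le\lceil s\rceil$. For $|\mathbf k|=k=\lceil s\rceil-1$, the increment of $\partial^{\mathbf k}\Delta_jV$ between $x$ and $y$ is therefore at most
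$$Cb_j(V)2^{jk}\min\{1,2^j|x-y|\}\le Cb_j(V)2^{js}|x-y|^{s-k}.$$
Thus $\|\Delta_jV\|_{C^s}\le C2^{js}b_j(V)$, and Assumption 1 gives the second bound. ∎

Lemma 2 requires no regularity of $V$. This lets us apply it to the noisy iterates of the algorithm.

## 3 Algorithm and Efficient Implementation

### 3.1 Multiscale Q-Measure-Learning

The inputs are $\gamma$, an integer $D\ge s-1$ and a cutoff $\theta\in(0,1]$. Put $\lambda=(1+\gamma)/2$. Divide the trajectory into consecutive epochs of lengths $m_k=\lceil3\lambda^{-k}\rceil$, $k\ge1$, and start from $q=0$. In an epoch of length $m$, write
$$y_j:=2^{jd}\,\frac{\log m}{m},\qquad J:=\max\{j\ge0:y_j\le\theta\}.$$
If $y_0>\theta$, leave $q$ unchanged. Otherwise carry out the following steps.

1. Freeze $V=\max_aq(\cdot,a)$ on $\Gamma_J$ and compute $b_0(V),\dots,b_J(V)$.
2. During the epoch, accumulate one signed measure for the reward and one for each band:
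$$\nu_r=\sum_tR_{t+1}\delta_{Z_t},\qquad\nu_j=\sum_t\Delta_jV(X_{t+1})\,\delta_{Z_t},\quad0\le j\le J.$$
3. Reconstruct $\widehat r=\Phi[\nu_r;1]$ and $\widehat g_j=\Phi[\nu_j;b_j(V)]$ with the map $\Phi$ of Section 3.2.
4. With $\Pi$ denoting truncation to $[-H,H]$, replace $q$ by
$$q^+:=\Pi\Big(\widehat r+\gamma\sum_{j=0}^J\widehat g_j\Big).$$

We write $q_n$ for the function held after $n$ transitions and $\pi_n$ for its greedy policy.

### 3.2 Reconstruction and cost

We define $\Phi[\nu;b]$ for $\nu=\sum_tY_t\delta_{Z_t}$ with $|Y_t|\le b$. If $b=0$, it is zero.

*Test cells.* Let $\mathcal Q$ be the space of polynomials of degree at most $D$ in each variable. Let $(\ell_\xi)$ be its Lagrange basis for the nodes $\xi\in\{(i+\frac12)/(D+1):0\le i\le D\}^d$. By continuity, we can fix $\eta>0$ such that the cubes $B_\xi$ of side $\eta$ centered at the nodes are disjoint, lie in $(0,1)^d$, and satisfy
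$$\sum_{\xi'}\big|\ell_{\xi'}(x)-\mathbb 1\{\xi'=\xi\}\big|\le\tfrac12\qquad\text{for }x\in B_\xi.\tag{3.1}$$

Let $I=\max\{i:y_i\le1\}$. At each scale $0\le i\le I$, partition $\mathbb X$ into dyadic cubes of side $2^{-i}$, and rescale the $B_\xi$ and $\ell_\xi$ to each cube. A *test cell* is a rescaled $B_\xi$ paired with an action. Let $N_i$ be the smallest number of visits to a test cell of scale $i$ during the epoch.

*Fit at one scale.* Suppose $N_i\ge1$, and fix a cube and an action. Consider the matrix whose $(\xi,\xi')$ entry is the average of $\ell_{\xi'}(X_t)$ over the visits to cell $\xi$. By (3.1) it is within $1/2$ of the identity in the $\ell_\infty$ operator norm, so its inverse has norm at most $2$.

Consequently, any numbers $(c_\xi)$ are the empirical cell averages of a unique $g\in\mathcal Q$, and on the cube
$$|g|\le C_0\max_\xi|c_\xi|,\qquad C_0:=2\sup_{[0,1]^d}\sum_\xi|\ell_\xi|.\tag{3.2}$$
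Taking $c_\xi$ to be the average of $Y_t$ over the visits to cell $\xi$ defines a piecewise polynomial $\widehat g^{(i)}$ on $\mathbb Z$.

*Choice of scale.* Define
$$\varrho_i:=4C_0b\sqrt{\log m/N_i},\qquad\mathcal I_i(z):=\big[\widehat g^{(i)}(z)-2\varrho_i,\ \widehat g^{(i)}(z)+2\varrho_i\big],$$
with $\mathcal I_i(z)=\mathbb R$ if $N_i=0$. Take the least $i$ for which $\bigcap_{i\le i'\le I}\mathcal I_{i'}(z)$ is nonempty. Then $\Phi[\nu;b](z)$ is the point of this intersection nearest to zero.

*Cost.* Each test cell stores a count, the sums of the basis polynomials, and $J+2$ response sums. A transition falls in at most one test cell per scale, and each $\Delta_jV(X_{t+1})$ involves a bounded number of nodes. Counting an evaluation of $\varphi$ as one operation, a transition costs $O(\log^2m)$.

There are $O(m/\log m)$ test cells, so the memory and the cost of all polynomial fits are $O(m)$. One evaluation of $q^+$ costs $O(\log^2m)$, and the next epoch needs $O(m/\log m)$ evaluations. The first $n$ transitions therefore cost $O(n\log^2n)$ operations, compared with $O(n^2)$ in Wang (2026a).

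## 4 Convergence

Define
$$\beta_s:=\frac s{2s+d},\qquad\beta:=\min\Big\{\beta_s,\frac\alpha d\Big\},\qquad\varepsilon_n:=\Big(\frac{\log n}n\Big)^\beta(\log n)^\iota.$$
Here $\iota=0$ if $\beta_s<\alpha/d$, or if $\beta_s>\alpha/d$ and $\gamma\Lambda\ne1$. In the remaining boundary cases, $\iota=2$. By (1.2), $1/\beta$ is the exponent displayed in the abstract.

**Theorem 1** (Rate of convergence to $Q^*$). *There is a constant $\theta_0>0$ with the following property. For every $\theta\in(0,\theta_0]$ there is $C_\theta$ such that, for every instance in $\mathfrak M$ and every $n\ge3$,*
$$\|q_n-Q^*\|+\|V^*-V^{\pi_n}\|\le C_\theta\,\varepsilon_n$$
*with probability at least $1-C_\theta n^{-2}$. In particular, both errors are $O(\varepsilon_n)$ almost surely.*

We analyze one band, then one epoch. Probabilities in the next two propositions are conditional on the history at the start of the epoch, and their constants do not depend on $\theta$.

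**Proposition 4.1** (One band). *Suppose that $g$ and $b$ are determined at the start of an epoch of length $m$. Let $Y_t$ be $\mathcal F_{t+1}$-measurable, with*
$$|Y_t|\le b,\qquad\mathbb E[Y_t|\mathcal F_t]=g(Z_t),\qquad\max_a\|g(\cdot,a)\|_{C^s}\le L_12^{js}b.$$
*If $y_j$ is at most a sufficiently small constant, then with probability at least $1-Cm^{-6}$,*
$$\Big\|\Phi\Big[\sum_tY_t\delta_{Z_t};\,b\Big]-g\Big\|\le C\,b\,y_j^{\beta_s}.$$

The proof is in Appendix A.

Because the bands are smoothed differently, the update is not an averaging operator, and its stability needs an argument. The relative errors $y_j^{\beta_s}$ grow geometrically in $j$, so the cutoff makes their sum small. The update is then a small relative perturbation of the contraction $q\mapsto r+\gamma PS_J\max_aq$.

**Proposition 4.2** (One epoch). *There is $\theta_0>0$ such that, if $y_0\le\theta\le\theta_0$, then with probability at least $1-Cm^{-5}$,*
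$$\|q^+-Q^*\|\le\lambda\|q-Q^*\|+C\mathcal E(m),\qquad\mathcal E(m):=y_0^{\beta_s}+\sum_{j=1}^J\omega(2^{-j})y_j^{\beta_s}+\omega(2^{-J}).$$

*Proof.* Apply Proposition 4.1 to the reward, with $b=1$ and $j=0$. By Lemma 2 it also applies to each band, with $b=b_j(V)$. Outside an event of probability $C(J+2)m^{-6}\le Cm^{-5}$,
$$\|\widehat r-r\|\le Cy_0^{\beta_s},\qquad\|\widehat g_j-P\Delta_jV\|\le Cb_j(V)y_j^{\beta_s}\quad(0\le j\le J).$$
Since $\sum_{j\le J}\Delta_j=S_J$, the error before truncation is
$$(\widehat r-r)+\gamma\sum_{j=0}^J(\widehat g_j-P\Delta_jV)+\gamma PS_J(V-V^*)+\gamma P(S_JV^*-V^*).$$
Truncation cannot increase this error.

Put $E=\|q-Q^*\|$. Then $\|V-V^*\|\le E$ and $b_j(V)\le b_j(V^*)+2E$. Using (2.2), $b_0(V^*)\le H$, and $b_j(V^*)\le C\omega(2^{-j})$ for $j\ge1$, we obtain
$$\|q^+-Q^*\|\le\Big(\gamma+C\sum_{j=0}^Jy_j^{\beta_s}\Big)E+C\mathcal E(m).$$
The sum is geometric and is at most $C\theta^{\beta_s}$. For small $\theta_0$, the coefficient of $E$ is at most $\lambda$. ∎

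*Proof of Theorem 1.* Constants may now depend on $\theta$. Since $\|q_n-Q^*\|\le2H$, it is enough to consider large $n$.

We first show that $\mathcal E(m)\le C\varepsilon_m$. We have $2^{-J}\asymp y_0^{1/d}$. If $\gamma\Lambda\ne1$, Lemma 1 gives
$$\mathcal E(m)\le Cy_0^{\beta_s}\sum_{j=0}^J2^{j(d\beta_s-\alpha)}+Cy_0^{\alpha/d}.$$
The first term is $O(y_0^{\beta_s})$ if $d\beta_s<\alpha$, it is $O(y_0^{\alpha/d})$ if $d\beta_s>\alpha$, and it is $O(y_0^{\beta_s}\log m)$ at equality.

Now let $\gamma\Lambda=1$. If $d\beta_s<1$, use the same calculation with any Hölder exponent in $(d\beta_s,1)$. Otherwise use $\omega(2^{-j})\le C2^{-j}\log m$ for $j\le J$, which costs one more logarithm. This proves the claim in all cases.

Let $K$ be the number of epochs completed by time $n$, so that $n\asymp m_K\asymp\lambda^{-K}$. Put $k_0=\lfloor K/2\rfloor$. The conclusion of Proposition 4.2 holds in all epochs $k_0<k\le K$, except with probability
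$$C\sum_{k>k_0}m_k^{-5}\le C\lambda^{5K/2}\le Cn^{-2}.$$
On this event,
$$\|q_n-Q^*\|\le2H\lambda^{K-k_0}+C\sum_{k=k_0+1}^K\lambda^{K-k}\varepsilon_{m_k}.$$
The first term is $O(n^{-1/2})$. Since $\beta<1/2$, we have $\varepsilon_{m_k}\le C\lambda^{-(K-k)/2}\varepsilon_n$, so the sum is $O(\varepsilon_n)$. The policy bound follows from (2.1), and the almost sure statement follows from the Borel–Cantelli lemma. ∎

*Remark 1.* The threshold $\theta_0$ need not be known. If epoch $k$ uses $\theta=1/\log m_k$, Proposition 4.2 applies to all late epochs. Compared with a fixed cutoff, the sum in $\mathcal E(m)$ loses terms and $\omega(2^{-J})$ grows by at most a factor $C(\log m)^{1/d}$. The same proof then gives the rate $\varepsilon_n(\log n)^{1/d}$ for an algorithm whose only inputs are $\gamma$ and $D$. This holds for every $s\le D+1$ and all $\Lambda,L,\tau,p$.

*Remark 2.* Assumption 2 enters only through Lemma 1. If a particular $V^*$ is Hölder with a better exponent in $(0,1]$, the same algorithm attains the rate for that exponent.

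## 5 Minimax Lower Bounds

**Theorem 2** (Optimality of the rate). *Fix $d\ge1$, $s\ge1$, $\gamma\in(0,1)$ and $\Lambda>0$. There is $L_0=L_0(d,s,\gamma,\Lambda)$ such that the following holds when $L\ge L_0$, $\tau\ge3$, $p\le1/(2|\mathbb A|)$ and $n$ is large. For every possibly randomized rule that maps $n$ transitions to a stationary policy $\widehat\pi$, some instance in $\mathfrak M$ satisfies*
$$\|V^*-V^{\widehat\pi}\|\ge c\max\Big\{\Big(\frac{\log n}n\Big)^{\beta_s},\ n^{-\alpha/d}\Big\}$$
*with probability at least $1/4$. If $s=1$, the term $n^{-\alpha/d}$ can be replaced by $(\log n/n)^{\alpha/d}$.*

*The same bounds hold for $\|\widehat q-Q^*\|$, for every estimator $\widehat q$. The instances have the form (1.1), with every $f(\cdot,a,w)$ $\Lambda$-Lipschitz and uniformly bounded in $C^s$, and their behavior policy is uniform.*

*Remark 3.* Theorems 1 and 2 identify the minimax exponent in all cases. For Lipschitz MDPs, they show that the minimax error has exact order
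$$\Big(\frac{\log n}n\Big)^{\frac1{d+2}}\quad\text{if }\gamma^{d+2}\Lambda^d<1,\qquad\qquad\Big(\frac{\log n}n\Big)^{\frac{\log(1/\gamma)}{d\log\Lambda}}\quad\text{if }\gamma^{d+2}\Lambda^d>1.$$
The order is also exact for every $s$ when $\beta_s<\alpha/d$. In the other cases a logarithmic gap remains. We do not optimize the dependence of the constants on $\gamma$. Assumption 3 bounds $\mu_b$ only from below, and some of the hard instances use this freedom.

*Proof of Theorem 2.* By (2.1), it suffices to treat policies.

In all instances, $X_0$ and the actions are uniform. Rewards take values $\pm1$ and are conditionally independent of the next state. One action is labeled $1$. The other actions are *resets*: they share one mean reward and draw the next state uniformly from $\mathbb X$. The state kernel dominates $\frac12\mathrm{Leb}$, so Assumption 3 holds with $\tau=3$ and $p=1/(2|\mathbb A|)$.

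Let $G(x)=Q^*(x,1)-Q^*(x,a)$ for $a\ne1$. Say that $\pi$ *errs at $x$* if $G(x)>0$ and $\pi(1|x)\le\frac12$, or if $G(x)<0$ and $\pi(1|x)>\frac12$. In that case
$$V^*(x)-V^\pi(x)\ge V^*(x)-\sum_a\pi(a|x)Q^*(x,a)\ge|G(x)|/2.\tag{5.1}$$
Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$, with $\psi(0)=1$.

**Step 1: reward noise.** This is the classical regression argument. Let action $1$ also draw a uniform next state, and give the resets mean reward zero. Partition $\mathbb X$ into $M=h^{-d}$ cubes with centers $x^1,\dots,x^M$, and put $\kappa=h^s/4$. Define
$$r_0(x,1)=-\kappa,\qquad r_l(x,1)=-\kappa+2\kappa\,\psi\big((x-x^l)/h\big),\quad1\le l\le M.$$
These rewards are bounded in $C^s$ uniformly in $h$, and $G=r_l(\cdot,1)$ in instance $l$.

The laws $\mathbb P_l$ of the data satisfy $\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le Cnh^{2s+d}$. Take $1/h=\lceil C'(n/\log n)^{1/(2s+d)}\rceil$, with $C'$ so large that this is at most $\frac14\log M$. By Fano's inequality, a uniformly chosen $l\in\{1,\dots,M\}$ can be identified with probability at most $\frac14+\log2/\log M\le\frac12$. A policy that errs at no center identifies $l$. Hence (5.1) gives the bound $c(\log n/n)^{\beta_s}$.

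**Step 2: a smooth system with a one-sided cusp.** Fix a smooth odd function $F_0$, supported in $[-5,5]$ and nonnegative on $[0,\infty)$, such that $F_0(u)=u$ on $[-1,1]$, $|F_0'|\le1$ and $|F_0|\le2$. For example, mollify the odd extension of $\min\{u,(4-u)_+\}$ with an even mollifier supported in $[-1,1]$.

Choose $u_0\in(0,1/20)$ with $2\Lambda u_0H\le1/8$, and put
$$F(u):=\Lambda u_0F_0(u/u_0),\qquad v(u):=\sum_{t\ge0}\gamma^t\big(F^{\circ(t+1)}(u)\big)_+.$$
Then $0\le v\le1/8$. Since $F$ maps each closed half-line at the origin into itself,
$$v=(F+\gamma\,v\circ F)_+,\qquad v(u)=0\ \text{ for }u\le0.\tag{5.2}$$
We claim that
$$v(u)\ge cu^\alpha\qquad\text{for }0<u\le u_0.\tag{5.3}$$
If $\gamma\Lambda\le1$, the first term of the series is $\Lambda u$, which suffices. Otherwise let $t$ be the largest integer with $\Lambda^tu\le u_0$. Then $F^{\circ(t+1)}(u)=\Lambda^{t+1}u>u_0$ and $\gamma^t=\Lambda^{-\alpha t}\ge(u/u_0)^\alpha$, which proves (5.3).

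We now embed this system in an MDP. Let $u(x)=x_1-\frac12$ and $\mathbb K=[0,\frac14)^d$. Fix a smooth $\chi:\mathbb X\to[0,1]$ that equals $1$ on $[0,\frac18]^d$ and vanishes outside $\mathbb K$. An instance is specified by a number $\kappa\in[0,\frac18]$ and a perturbation $\zeta(x,W)$. The perturbation is smooth in $x$, vanishes for $x\notin\mathbb K$, and satisfies $|\zeta|\le\frac14$ and $|\nabla_x\zeta|\le\Lambda$.

Action $1$ has dynamics and mean reward
$$f(x,1,W)=\big(\tfrac12+F(u(x))+\zeta(x,W),\,0,\dots,0\big),\qquad r(x,1)=F(u(x))-\kappa\chi(x).$$
The functions $F\circ u$ and $\zeta$ have disjoint supports, so $f$ is $\Lambda$-Lipschitz in $x$. Define
$$G(x):=r(x,1)+\gamma\,\mathbb E\,v\big(F(u(x))+\zeta(x,W)\big),\tag{5.4}$$
and give the resets mean reward $-\gamma\int G_+\,dx\in[-\frac14,0]$.

Action $1$ always leads outside $\mathbb K$, where $G_+=v\circ u$ by (5.2). It follows that $Q(x,1)=G(x)$ and $Q(x,a)=0$ for $a\ne1$ solve the Bellman equation. This function is therefore $Q^*$, and (5.4) is indeed the action gap.

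The trajectory lies in $\mathbb K$ only initially or immediately after a reset. In particular, the law of $X_t$ restricted to $\mathbb K$ is dominated by Lebesgue measure.

**Step 3: the bound $n^{-\alpha/d}$ for every $s$.** We use maps that are affine near the origin and have a random slope. The slope conceals the law of the intercept everywhere except very close to the origin. Let
$$\zeta(x,W)=\chi(x)\,(hU+\Xi\cdot x),\qquad W=(U,\Xi).$$
The coordinates of $\Xi$ are i.i.d., independent of $U$, and have a fixed $C^\infty$ density $\rho$ with small compact support. There are two instances, $+$ and $-$. In each,
$$\mathbb P(U=1-l)=2^{-d}\binom{d+1}l,$$
where $l$ ranges over the even elements of $\{0,\dots,d+1\}$ in instance $+$ and over the odd elements in instance $-$.

For small $h$ and small enough support of $\rho$, the conditions on $\zeta$ hold. Its $C^s$ norm is bounded uniformly in $h$ and $W$. Both instances therefore belong to $\mathfrak M$ if $L_0$ is large enough.

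The only positive value of $U$ is $1$. It has probability $2^{-d}$ in instance $+$ and probability zero in instance $-$. Take $\kappa=\gamma2^{-d-1}v(h)$. By (5.2)–(5.4),
$$G^\pm(0)=\pm\kappa,\qquad\kappa\ge ch^\alpha.$$

Let $\delta(x)$ be the total variation distance between the two laws of $\zeta(x,W)$. For $x\ne0$, choose $i$ with $x_i=|x|_\infty$, put $\epsilon=h/x_i$, and condition on the other coordinates of $\Xi$. Then $\zeta$ is a function of $\epsilon U+\Xi_i$. The two densities of this variable differ by
$$2^{-d}\sum_{l=0}^{d+1}(-1)^l\binom{d+1}l\rho(\,\cdot-\epsilon+l\epsilon).$$
This is a finite difference of order $d+1$, so its $L^1$ norm is at most $\epsilon^{d+1}\|\rho^{(d+1)}\|_{L^1}$. Hence
$$\delta(x)\le\min\big\{1,\ C(h/|x|_\infty)^{d+1}\big\},\qquad\int_{\mathbb K}\delta(x)\,dx\le Ch^d.$$
Also $\delta=0$ outside $\mathbb K$ and $|G^+-G^-|\le\delta$. The mean reset rewards thus differ by at most $Ch^d$.

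Couple the two trajectories maximally, one transition at a time. Since the law of $X_t$ on $\mathbb K$ is dominated by Lebesgue measure, the first disagreement occurs at any given step with probability at most $Ch^d$. With $h=cn^{-1/d}$, the two laws of the data are within $1/2$ in total variation.

Every policy errs at $0$ in exactly one of the two instances. The two error probabilities therefore sum to at least $1/2$, and (5.1) gives the bound $cn^{-\alpha/d}$.

**Step 4: the logarithm for $s=1$.** Let $h=(\log n/(8n))^{1/d}$. Place $M\ge ch^{-d}$ pairs of cubes of side $h$ in $[0,\frac18]^d$, all disjoint, with centers $x^{l,+}$ and $x^{l,-}$. For $\sigma\in\{+,-\}^M$ set
$$\zeta(x)=c_1h\sum_{l=1}^M\psi\big((x-x^{l,\sigma_l})/h\big),\qquad\kappa=\tfrac\gamma2v(c_1h),$$
where $c_1=\min\{1,\Lambda/\sup|\nabla\psi|\}$. These instances lie in $\mathfrak M$. The gap is $\kappa\ge ch^\alpha$ at the selected centers and $-\kappa$ at the others. The integral $\int G_+$ does not depend on $\sigma$, so changing $\sigma_l$ changes the MDP only within pair $l$.

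Those of $X_0,\dots,X_{n-1}$ that lie in $\mathbb K$ are among $n$ independent uniform draws. The number of pairs missed by these draws has mean $M(1-2h^d)^n\ge Mn^{-1/2}\to\infty$. Its variance is at most its mean, since the events of missing two given pairs are negatively correlated. With probability tending to one, some pair is therefore unvisited.

Draw $\sigma$ uniformly, and let $l$ be the first unvisited pair. Given the data, $\sigma_l$ is a fair sign. The policy then errs at $x^{l,+}$ with conditional probability $1/2$, and (5.1) completes the proof. ∎

*Remark 4.* For $s=1$, the exponent remains optimal if the learner may query a generative model adaptively. In Step 4, take $h\asymp n^{-1/d}$ with $M>n$, so that some pair is never queried. In Step 1, $\sum_l\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le Cn\kappa^2$ under any query rule. Some $l$ thus has divergence at most $Cnh^{d+2}$, and testing instance $0$ against instance $l$ gives the bound $cn^{-1/(d+2)}$.

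Finally, we show that the improvement over the regression rate requires more than a better choice of smoother. Kernel and nearest-neighbor methods estimate $Q^*(z)$ from scalar TD targets observed near $z$. We give such a method the exact targets $Y_t^*=R_{t+1}+\gamma V^*(X_{t+1})$ and let it process them in any way.

**Proposition 5.1** (Unsplit targets). *Let $s=1$ and $\gamma\Lambda>1$, with $L,\tau,p,n$ as in Theorem 2, and let $x^\circ=(\frac1{16},\dots,\frac1{16})$. Consider any estimator of $Q^*(x^\circ,1)$ that uses only the pairs $(Z_t,Y_t^*)$ with $t<n$ and $Z_t\in\mathbb K\times\{1\}$. On some instance in $\mathfrak M$, its error is at least $cn^{-\alpha/(2\alpha+d)}$ with probability at least $1/4$.*

*Proof.* Use Step 2 with $\kappa=0$, and compare $\zeta=0$ with $\zeta(x)=c_1h\,\psi((x-x^\circ)/h)$. Let each reward now be its mean plus independent noise with density $2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. By (5.3), the two values of $Q^*(x^\circ,1)$ differ by at least $ch^\alpha$.

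The times and locations of the visits to $\mathbb K\times\{1\}$ have the same joint law in both instances. At such a visit, $Y_t^*$ equals $\gamma v(\zeta(X_t))$ plus noise. The shift vanishes outside a cube of volume $h^d$, and it is at most $Ch^\alpha$ by Lemma 1.

The square root of the noise density is Lipschitz and compactly supported. The squared Hellinger distance between the two laws of the observations is therefore at most $Cnh^{d+2\alpha}$. For $h=cn^{-1/(2\alpha+d)}$, their total variation distance is at most $1/2$, and the claim follows. ∎

## Appendix A: Proof of Proposition 4.1

We first record a standard lower bound on visit counts.

**Lemma 3.** *Under Assumption 3, let $\mu=\mu_b(B)$ and suppose $m\mu\ge130\tau$. From any initial state, the chain visits $B$ at least $m\mu/32$ times in $m$ steps, except with probability $\exp(-m\mu/(2080\tau))$.*

*Proof.* By submultiplicativity of total variation, $\sup_{z,B'}|P_b^t(z,B')-\mu_b(B')|\le2^{-\lfloor t/\tau\rfloor}$. In stationarity, the number of visits to $B$ in $T$ steps thus has mean $T\mu$ and variance at most
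$$2T\mu\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=4\tau T\mu.$$
Take $T=\lceil64\tau/\mu\rceil\le65\tau/\mu$. By Chebyshev's inequality, there are at least $T\mu/2$ visits with probability at least $3/4$.

After $\tau\le T$ steps, any initial law is within $1/4$ of stationarity. A block of $2T$ steps therefore contains at least $T\mu/2$ visits with conditional probability at least $1/2$, given the past.

There are $K=\lfloor m/(2T)\rfloor\ge m/(4T)$ disjoint blocks. By the Azuma–Hoeffding inequality, at least $K/4$ of them succeed, except with probability $e^{-K/8}$. This gives at least $KT\mu/8\ge m\mu/32$ visits, and $K\ge m\mu/(260\tau)$. ∎

*Proof of Proposition 4.1.* We may assume $b>0$.

**The noise.** Fix a test cell and an integer $1\le N\le m$. Let $e_t$ indicate that $Z_t$ is one of the first $N$ visits to this cell in the epoch. It is $\mathcal F_t$-measurable, and $\sum_te_t\le N$. By Hoeffding's lemma, for every real $a$ the running products of
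$$\exp\big(a\,e_t(Y_t-g(Z_t))-a^2b^2e_t/2\big)$$
form a supermartingale. Hence
$$\mathbb P\Big(\Big|\sum_te_t(Y_t-g(Z_t))\Big|>4b\sqrt{N\log m}\Big)\le2m^{-8}.$$

Take a union bound over $N$ and over the at most $Cm$ test cells. With probability at least $1-Cm^{-6}$, at every scale with $N_i\ge1$, the average noise in every test cell is at most $4b\sqrt{\log m/N_i}$ in absolute value. We work on this event.

**The bias.** On a cube of side $2^{-i}$, the function $g(\cdot,a)$ is within $Cb2^{(j-i)s}$ of its Taylor polynomial of degree $\lceil s\rceil-1\le D$. The fit is linear in the responses and reproduces this polynomial. By (3.2), whenever $N_i\ge1$,
$$\|\widehat g^{(i)}-g\|\le\varrho_i+Cb\,(y_j/y_i)^{s/d}.\tag{A.1}$$

There are at least $2^{id}$ disjoint test cells of scale $i$. Thus $N_i\le m2^{-id}$ and $\varrho_i\ge4C_0b\,y_i^{1/2}$. For a sufficiently large constant $C_1\ge1$, the last term of (A.1) is therefore at most $\varrho_i$ whenever
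$$y_i\ge C_1y_j^{2\beta_s}.\tag{A.2}$$

Let $i_*$ be the least $i\ge0$ satisfying (A.2). Since $y_0\le y_j\le y_j^{2\beta_s}$, minimality gives $y_{i_*}\le2^dC_1y_j^{2\beta_s}$. In particular, $i_*\le I$ if $y_j$ is small enough.

We have shown that $g(z)\in\mathcal I_i(z)$ for all $z$ and all $i_*\le i\le I$. The selection rule therefore picks an index at most $i_*$, and its output lies in $\mathcal I_{i_*}(z)$. If $N_{i_*}\ge1$, its error is at most $4\varrho_{i_*}$.

**The counts.** Each test cell $B$ of scale $i_*$ satisfies
$$m\mu_b(B)\ge mp\eta^d2^{-i_*d}=p\eta^d\,\frac{\log m}{y_{i_*}}.$$
If $y_j$ is small enough, this is at least $7\cdot2080\,\tau\log m$. Lemma 3 and a union bound give $N_{i_*}\ge c\log m/y_{i_*}>0$ with probability at least $1-Cm^{-6}$. On both events together, the error is at most
$$4\varrho_{i_*}\le Cb\,y_{i_*}^{1/2}\le Cb\,y_j^{\beta_s}.\qquad∎$$
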